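\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsthm,amsmath,amssymb,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ag}{\mathsf{Ag}}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\Rl}{\mathsf{Re}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Sob}{\mathrm{Sob}}
\newcommand{\one}{\mathbf{1}}

\title{\bf The Price of Agnostic Learning:\\ Optimal Reductions and Average Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
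\maketitle

\begin{abstract}
We study learning with distribution-dependent classes, in which the admissible functions depend on the unknown marginal, as they do under average smoothness. The known general reduction from agnostic to realizable learning multiplies the sample complexity by $1/\eps^2$. The efficient algorithm of \citet{hkk24} for average-smooth functions still loses a factor of $1/\eps$.

We determine the cost of arbitrary labels for every such class. First, under the absolute loss, the agnostic minimax risk is within one logarithmic factor of the minimax risk under independent Laplace noise of the hardest scale. Second, for binary classes it is determined, up to logarithmic factors, by the realizable learning curve with unlabeled data allowed. In particular, realizable sample complexity $\eps^{-p}$ implies agnostic sample complexity $\widetilde O(\eps^{-\max\{p,2\}})$. The logarithmic factors in both reductions are necessary. For smoothness classes the method runs in polynomial time. We use it to show that Sobolev--Slobodetskii smoothness with respect to an unknown marginal is learnable over a compact metric space exactly when the space has zero Riesz capacity, and we find its minimax rates.
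\end{abstract}

\section{Introduction}

A basic question in learning theory is how much harder arbitrary labels are than clean ones. For a fixed class under an arbitrary marginal, the VC dimension answers it \citep{hlw94,haussler95,mqz26}. For a known marginal one uses metric entropy \citep{bi91,yb99}. Many natural assumptions, however, tie the function to a marginal that the learner does not know. Such classes typically have infinite dimension, and an entropy bound for each marginal does not even imply learnability \citep{dkrz94}.

Average smoothness, introduced by \citet{agk21}, is a leading example. It replaces the H\"older constant of a function by the mean of its pointwise slope. In dimension $d$ with exponent $\beta$, \citet{hkk23} proved that the realizable sample complexity is $\widetilde\Theta(\eps^{-d/\beta-1})$, and bounded the agnostic one by $\widetilde O(\eps^{-d/\beta-2})$. \citet{hkk24} then attained the latter bound in polynomial time, using bracketing and uniform convergence.

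This leaves two broader questions. The first is what becomes of a realizable rate when the labels are arbitrary. The general reduction of \citet{hklm22} turns $N$ realizable examples into $O(N/\eps^2)$ agnostic ones when nothing more is known about the class. The second is whether smoothness can be averaged completely. The pointwise slope still contains a supremum over the space, and the bracketing argument depends on it. The Sobolev--Slobodetskii seminorm averages over both points, but it has been regarded as unable to control sample complexity for general measures \citep[Section~1.1]{hkk23}.

\subsection{Our Contributions.}

We answer both questions, without appealing to uniform convergence.

\begin{itemize}
\item \textbf{Arbitrary labels versus random noise (Theorem~\ref{thm:lap}).} For every distribution-dependent class of $[0,1]$-valued functions and every sample size, the agnostic minimax risk lies between $w$ and $O(w\log(1/w))$. Here $w$ is the minimax risk under independent Laplace noise of known, worst-case scale.

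\item \textbf{Optimal agnostic-to-realizable reduction (Theorem~\ref{thm:real}).} For binary classes, we express the agnostic risk through the realizable learning curve. Realizable sample complexity $\eps^{-p}$ becomes $\eps^{-p}\log(1/\eps)$ for $p>2$ and $\eps^{-2}$ for $p<2$, in place of $\eps^{-p-2}$. No logarithmic factor in either reduction can be improved (Proposition~\ref{prop:tight}).

\item \textbf{Efficient agnostic algorithm (Theorem~\ref{thm:nn}).} One polynomial-time algorithm, without tuning parameters, competes with every function on every separable metric space. Its rate is set by how well nearest neighbors predict that function from clean labels.

\item \textbf{Fully averaged smoothness (Theorem~\ref{thm:sob}).} The minimax rates of distribution-dependent Sobolev--Slobodetskii classes are governed by the minimal Riesz energy of the space. For compact spaces, the critical exponent for learnability is the Hausdorff dimension.
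\end{itemize}

The proofs build on several known ideas. Chaining with relative entropy is due to \citet{ab07} and \citet{aav18}, and \citet{liu25} and \citet{zadik26} relate Gaussian widths to information and estimation error across scales. \citet{haussler95} and \citet{long01} used realizable predictors to obtain sharp bounds under dimension assumptions, and \citet{bps09} described a target by the mistakes of a realizable learner. Our forecaster is that of \citet{cover65}; see \citet{cs11} and \citet{rs16} for its randomized and graph versions. The new step is a chain in which each learner's predictions simulate the labels of the next learner.

\section{Preliminaries}

\paragraph{Setting.}
Let $\Omega$ be a measurable space. For a distribution $\Dcal$ on $\Omega\times[0,1]$ with marginal $\mu$, the risk of $f:\Omega\to[0,1]$ is $L_\Dcal(f):=\E|f(X)-Y|$. All functions are measurable. A \emph{distribution-dependent class} is any nonempty set $\Fcal$ of pairs $(\mu,f)$. It is \emph{binary} if every $f$ is $\{0,1\}$-valued.

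A learner maps a sample and a query point to a prediction in $[0,1]$, and may be improper. By convexity, a randomized learner can be replaced by its mean. For binary labels, a prediction can be read as the probability of answering $1$, so that $L_\Dcal$ is the classification error. The letters $c,C$ denote positive universal constants.

\paragraph{Minimax risks.}
The \emph{agnostic} risk with $n$ examples is
\[
\Ag_n:=\inf_\Acal\ \sup_{(\mu,f)\in\Fcal}\ \sup_{\Dcal\text{ with marginal }\mu}\ \E_{S\sim\Dcal^n}L_\Dcal(\Acal(S))-L_\Dcal(f).
\]
Let $\exc_b(\Acal;\mu,f)$ be the same excess risk in the special case where $Y$ is $f(X)+b\xi$ clipped to $[0,1]$, and $\xi$ is independent with density $\frac12e^{-|t|}$. The \emph{Laplace} risk is
\[
\Lap_n:=\sup_{b>0}\ \inf_\Acal\ \sup_{(\mu,f)\in\Fcal}\exc_b(\Acal;\mu,f).
\]
For $0\le N\le n$, the \emph{realizable} risk $\Rl_{N,n}$ is the minimax value of $\E\|\Acal(S)-f\|_{L_1(\mu)}$ when $S$ consists of $n$ independent draws from $\mu$, the first $N$ of them labeled by $f$. It is nonincreasing in $N$ and is at most the ordinary realizable risk $\Rl_{N,N}$. All these risks are at most $\frac12$. We write $N_j:=2^j-1$.

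\paragraph{Metric notions.}
A metric is needed only for Theorems~\ref{thm:nn} and~\ref{thm:sob}, where $(\Omega,\rho)$ is separable. We write $\Ncal_\Omega(t)$ for its covering number by balls of radius $t$. The minimal \emph{Riesz $s$-energy} of $k$ points is
\[
\Ecal_s(k):=\inf_{x_1,\dots,x_k\in\Omega}\sum_{i\ne l}\rho(x_i,x_l)^{-s}\in[0,\infty].
\]
Averaging over subsets shows that $\Ecal_s(k)/(k(k-1))$ is nondecreasing. For compact $\Omega$ its limit is $\inf_\nu\iint\rho^{-s}\,d\nu\,d\nu$, taken over probability measures \citep[Chapter~4]{bhs19}. The space has \emph{zero $s$-capacity} if this limit is infinite.

\subsection{Average smoothness.}

Let $X,X',X_1,\dots,X_n$ be independent with law $\mu$. The average slope of \citet{agk21} and \citet{hkk23}, and the Sobolev--Slobodetskii seminorm, are
\[
\overline\Lambda^\beta_f(\mu):=\E\sup_{y\ne X}\frac{|f(X)-f(y)|}{\rho(X,y)^\beta},
\qquad
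\Sob^s_f(\mu):=\E\frac{|f(X)-f(X')|}{\rho(X,X')^s},
\]
with $0/0=0$. For Lebesgue measure on $[0,1]^d$ and $s=d+\beta$ with $0<\beta<1$, the second is the usual $W^{\beta,1}$ seminorm. If $\mu$ has no atoms, it vanishes on the indicator of every finite set. Hence a bound on it cannot give uniform convergence.

We also use a modulus that involves no exponent. Let $X_{(r)}$ be the $r$-th nearest neighbor of $X$ among $X_1,\dots,X_n$, with ties broken by index, and put
\[
\omega_r(f):=\E|f(X)-f(X_{(r)})|.
\]
For every $t>0$,
\begin{equation}\label{eq:omega}
\omega_r(f)\le\overline\Lambda^\beta_f(\mu)\,t^\beta+\frac{r\,\Ncal_\Omega(t/2)}{n+1}.
\end{equation}
To see this, partition $\Omega$ into $\Ncal_\Omega(t/2)$ cells of diameter at most $t$. If $\rho(X,X_{(r)})>t$, then the cell of $X$ holds at most $r$ of the $n+1$ points. By exchangeability, the second term bounds the probability of this event.

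\section{Generalization bounds}

Our first result converts learners for independent noise into a learner for arbitrary labels. The conversion does not use the class, and it needs no additional examples.

\begin{theorem}\label{thm:lap}
Let $\ell\ge1$ be an integer. For each $b\in\{2^{-\ell},2^{-\ell+1},\dots,2^{\ell-1}\}$, let $\Acal_b$ be a learner using $n$ examples. There is a learner $\Acal$ using $n$ examples such that, for every $\Dcal$ with marginal $\mu$ and every $f:\Omega\to[0,1]$,
\[
\E L_\Dcal(\Acal(S))-L_\Dcal(f)\le20\sum_b\exc_b(\Acal_b;\mu,f)+3\cdot2^{-\ell}.
\]
Consequently, every distribution-dependent class satisfies
\[
\Lap_n\le\Ag_n\le43\,\Lap_n\left\lceil\log_2(1/\Lap_n)\right\rceil.
\]
\end{theorem}

Here and below, a product of a risk and its logarithm is read as zero when the risk is zero. Some noise is needed in such a statement, since a single exact real label can encode the whole function. For binary classes, clean labels already determine the agnostic risk.

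\begin{theorem}\label{thm:real}
Let $\Fcal$ be binary and put $r_j:=\Rl_{N_j,n}$. For every $J\ge0$ with $N_J\le n$,
\begin{equation}\label{eq:real}
\Ag_n\le r_J+12\sum_{j=0}^{J-1}r_j\sqrt{\frac{2^j\log(e/r_j)}{n+1}}.
\end{equation}
Moreover,
\[
\frac{\alpha_n}{6}\le\Ag_n\le C\alpha_n\log^{3/2}\frac{e}{\alpha_n},
\qquad\text{where}\quad
\alpha_n:=\max_{0\le N\le n}\sqrt{\frac{N+1}{n+1}}\ \Rl_{N,n}.
\]
\end{theorem}

The unlabeled points matter for the lower bound, because the marginal alone may identify $f$. The upper bound holds for ordinary supervised learners as well, which gives the following.

\begin{corollary}\label{cor:rates}
Let $\Fcal$ be binary, $a\ge1$ and $p>0$. Suppose that $\Rl_{N,N}\le(a/(N+1))^{1/p}$ for all $N$. Then for $0<\eps\le\frac12$ we have $\Ag_n\le\eps$ whenever
\[
n\ge C_p\,a\cdot
\begin{cases}
\eps^{-2},&p<2,\\
\eps^{-2}\log^3(1/\eps),&p=2,\\
\eps^{-p}\log(1/\eps),&p>2,
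\end{cases}
\]
where $C_p$ depends only on $p$.
\end{corollary}

Thus, for polynomial rates slower than $n^{-1/2}$, arbitrary labels cost at most one logarithmic factor in sample size. For $p=1$, the predictor of \citet{hlw94} can be used as a black box to recover the optimal agnostic bound for VC classes. The next proposition shows that the logarithms above are the correct ones.

\begin{proposition}\label{prop:tight}
For each of the following there are binary classes with a single marginal, and arbitrarily large $n$, such that:
\begin{enumerate}
\item[(i)] $\Lap_n=O(n^{-1/2})$ and $\Ag_n=\Omega(n^{-1/2}\log n)$;
\item[(ii)] $\Rl_{N,N}=O((N+1)^{-1/2})$ for all $N$, and $\Ag_n=\Omega(n^{-1/2}\log^{3/2}n)$;
\item[(iii)] for any given $p>2$, $\Rl_{N,N}=O_p((N+1)^{-1/p})$ for all $N$, and $\Ag_n=\Omega_p((n^{-1}\log n)^{1/p})$.
\end{enumerate}
\end{proposition}

An improper learner can have negative excess risk, so Markov's inequality does not directly turn these bounds into high-probability ones. For our learners the conversion is nevertheless possible.

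\begin{proposition}\label{prop:hp}
Suppose that one of Theorems~\ref{thm:lap}--\ref{thm:sob} gives an agnostic upper bound of at most $\eps$ with $n$ examples. Then $O((n+\eps^{-2})\log(2/\delta))$ examples suffice for excess risk $O(\eps)$ with probability at least $1-\delta$.
\end{proposition}

The idea behind Theorem~\ref{thm:lap} is as follows. Fix the unlabeled points, and imagine running $\Acal_b$ on $f$ plus noise while $b$ is repeatedly halved. The outputs form a chain of approximations to $f$. This chain can be imitated without knowing $f$, by feeding each learner the previous output plus noise. For Laplace noise, the relative entropy per label between the true and imitated inputs is at most a constant times the previous learner's excess risk, divided by $b$. So one quantity controls both the length of a link and the information it carries, and chaining applies with no covering numbers. For Theorem~\ref{thm:real}, we double the number of revealed labels instead of halving the noise.

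\section{Efficient agnostic learning algorithm}

The general reductions are not computationally efficient. They become efficient when the realizable learner averages the labels of other points, because the optimization they require is then a minimum cut.

\begin{theorem}\label{thm:nn}
There is a randomized polynomial-time learner $\Acal$, whose only inputs are the labels and pairwise distances, such that for every separable metric space, every $\Dcal$ and every $f:\Omega\to[0,1]$,
\[
\E L_\Dcal(\Acal(S))-L_\Dcal(f)\le C\sqrt{\log(en)}\left(\frac1{\sqrt n}+\sum_{r=1}^n\frac{\omega_r(f)}{r^{3/2}}\right).
\]
\end{theorem}

\begin{remark}[Doubling metrics]
Suppose $\Ncal_\Omega(t)\lesssim1+t^{-d}$ with $d\ge\beta$, and $\overline\Lambda^\beta_f(\mu)\le H$ with $H\ge1$. Optimizing $t$ in \eqref{eq:omega} gives excess risk
\[
\widetilde O\left(H^{d/(d+\beta)}\,n^{-\beta/(d+\beta)}\right),
\]
without knowledge of $H$, $\beta$ or $d$. The exponent of $n$ in \citet{hkk24} is $-\beta/(d+2\beta)$. Ours matches the realizable lower bound of \citet{hkk23}.
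\end{remark}

With different edge weights, the same algorithm learns under fully averaged smoothness.

\begin{theorem}\label{thm:sob}
Let $\Omega$ be a separable metric space of diameter $1$, let $s>0$ and $H\ge3^s$, and let $\Fcal:=\{(\mu,f):\Sob^s_f(\mu)\le H\}$. For $N\ge1$, let $k_N$ be the smaller of $N$ and $\min\{k:\Ecal_s(k)\ge HN^2\}$. Then for all $n\ge1$,
\[
\frac{k_n}{32n}\le\Rl_{n,n}\le\frac{7k_n}{n},
\qquad
c\max_{1\le N\le n}\frac{k_N}{\sqrt{Nn}}\le\Ag_n\le C\sum_{j\ge1:\,N_j\le n}\frac{k_{N_j}}{\sqrt{N_jn}}.
\]
Given $s$, $H$ and the integers $k_{N_j}$, the agnostic upper bound is attained in polynomial time. In particular, $\Ag_n\to0$ if and only if $\Ecal_s(k)/k^2\to\infty$.
\end{theorem}

\begin{remark}[Hausdorff dimension]
For compact $\Omega$ the last condition is zero $s$-capacity. It holds when $s$ exceeds the Hausdorff dimension and fails when $s$ is smaller \citep[Chapter~8]{mattila95}. For example, it holds for every $s>0$ on every countable compact space, however large the covering numbers are.
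\end{remark}

\begin{remark}[Euclidean domains]
On a $d$-dimensional cube, $\Ecal_s(k)$ has order $k^2$ for $s<d$, order $k^2\log k$ for $s=d$, and order $k^{1+s/d}$ for $s>d$ \citep{bhs19}. For $s=d+\beta$ with $0<\beta<2d$, the sum in Theorem~\ref{thm:sob} is dominated by its last term. Hence, up to constants depending on $d$ and $\beta$,
\[
\Ag_n\asymp\Rl_{n,n}\asymp\min\left\{1,\ H^{d/(2d+\beta)}\,n^{-\beta/(2d+\beta)}\right\}.
\]
For $s=d$ and fixed $H$, both risks have order $1/\sqrt{\log n}$.
\end{remark}

\begin{remark}[Computational complexity]
Both theorems use Algorithm~\ref{alg:cut}. It computes at most $2(n+1)$ minimum cuts per prediction, each in a graph with $n+3$ vertices.
\end{remark}

\section{Proofs}

\subsection{Forecasting and chaining}\label{sec:tools}

Throughout, $m:=n+1$ and $\sigma$ is uniform on $\{\pm1\}^m$. Fix $x=(x_1,\dots,x_m)\in\Omega^m$, and let $V$ be $[0,1]^m$ or $\{0,1\}^m$. Given a penalty $\Psi=\Psi_x:V\to[0,\infty)$, define
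\[
\Phi(g)=\Phi_x(g):=\sup_{v\in V}\{\langle g,v\rangle-\Psi(v)\},\qquad g\in\{\pm1\}^m.
\]

\begin{lemma}[after \citealp{cover65}]\label{lem:cover}
Let $y_1,\dots,y_m\in[0,1]$ be revealed in order. In round $t$, predict
\[
p_t:=\tfrac12\E_\sigma\left[\Phi(g_{<t},1,\sigma_{>t})-\Phi(g_{<t},-1,\sigma_{>t})\right],
\]
and then choose $g_t\in\{\pm1\}$ with $g_t(y_t-p_t)=|y_t-p_t|$. Then $p_t\in[0,1]$, and for all $v\in V$,
\[
\sum_{t=1}^m\left(|p_t-y_t|-|v_t-y_t|\right)\le\Psi(v)+\E\Phi(\sigma).
\]
\end{lemma}

\begin{proof}
Changing $g_t$ from $-1$ to $1$ increases $\langle g,v\rangle$ by $2v_t\in[0,2]$, so $p_t\in[0,1]$. Also
\[
\E\Phi(g_{\le t},\sigma_{>t})-\E\Phi(g_{<t},\sigma_{\ge t})=g_tp_t.
\]
Summing gives $\langle g,p\rangle=\Phi(g)-\E\Phi(\sigma)\ge\langle g,v\rangle-\Psi(v)-\E\Phi(\sigma)$. Finally, $|p_t-y_t|-|v_t-y_t|\le g_t(v_t-p_t)$.
\end{proof}

This forecaster defines a learner. Given $n$ examples and a query point, insert the query at a uniform position $t\in[m]$, run the first $t-1$ rounds, and output $p_t$. Together with a test example, the sample forms $m$ independent draws from $\Dcal$. Therefore, with $\mathbf X\sim\mu^m$ and $f(\mathbf X)\in V$ evaluated coordinatewise,
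\begin{equation}\label{eq:batch}
\E L_\Dcal(\Acal(S))-L_\Dcal(f)\le\frac1m\,\E\left[\Psi_{\mathbf X}(f(\mathbf X))+\Phi_{\mathbf X}(\sigma)\right].
\end{equation}
It remains to find small penalties with $\E\Phi(\sigma)\le0$.

\begin{lemma}[Chaining by simulation]\label{lem:chain}
For each $v\in V$, let $M_1,\dots,M_J$ be independent with laws $P^v_1,\dots,P^v_J$, and let $M_0$ be a fixed constant. Let $h^j\in[0,1]^m$ be a function of $M_j$, and let $Q_j(\cdot\mid M_{j-1})$ be a Markov kernel, where neither the function nor the kernel depends on $v$. Let $b_j>0$ satisfy $b_{j+1}\le b_j/\sqrt2$, and put
\[
\kappa_j:=\KL\left(P^v_j\,\|\,Q_j(\cdot\mid M_{j-1})\right).
\]
Then $\E\Phi(\sigma)\le0$, provided that for all $v\in V$,
\begin{equation}\label{eq:chain}
\Psi(v)\ge\E\left[\|v-h^J\|_1+\sum_{j=1}^Jb_j\left(4\kappa_j+\sum_{i=1}^m\log\cosh\frac{h^j_i-h^{j-1}_i}{b_j}\right)\right].
\end{equation}
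\end{lemma}

\begin{proof}
Take any map $\sigma\mapsto v(\sigma)\in V$. Draw $\sigma$, and then draw the $M_j$ under $v=v(\sigma)$. We compare this with a reference law in which $\sigma$ is uniform and the $M_j$ are generated by the kernels $Q_j$, independently of $\sigma$. By the chain rule, the relative entropy between the two laws of $(\sigma,M_1,\dots,M_j)$ is $\sum_{l\le j}\E\kappa_l$. Set
\[
F_j:=\frac{\langle\sigma,h^j-h^{j-1}\rangle}{b_j}-\sum_i\log\cosh\frac{h^j_i-h^{j-1}_i}{b_j}.
\]
Under the reference law, $e^{F_j}$ has mean $1$. The Donsker--Varadhan inequality thus gives $\E F_j\le\sum_{l\le j}\E\kappa_l$ under the true law. Since $\sum_{j\ge l}b_j\le4b_l$, we obtain
\[
\sum_jb_j\E F_j\le4\sum_lb_l\,\E\kappa_l.
\]
Now write $v=h^0+\sum_j(h^j-h^{j-1})+(v-h^J)$. Using $\E\langle\sigma,h^0\rangle=0$ and \eqref{eq:chain}, we get $\E\langle\sigma,v(\sigma)\rangle\le\E\Psi(v(\sigma))$. The supremum over the finitely many choices $v(\sigma)$ proves the claim.
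\end{proof}

\subsection{Proof of Theorem~\ref{thm:lap}}

Let $\phi(t):=|t|-1+e^{-|t|}=\E|t-\xi|-\E|\xi|$. This function plays two roles. First, for $h,v\in[0,1]$, clipping $y$ to $[0,1]$ does not change $|h-y|-|v-y|$. Hence
\begin{equation}\label{eq:exc}
\exc_b(\Acal;\mu,f)=b\,\E\,\phi\left(\frac{\Acal(S)(X)-f(X)}{b}\right).
\end{equation}
Second, the relative entropy between the laws of $v+b\xi$ and $h+b\xi$ is $\phi((v-h)/b)$.

We will use
\begin{equation}\label{eq:phi}
|t|-1\le\phi(t)\le t^2/2,\qquad\phi(2t)\le4\phi(t),\qquad\log\cosh(t+t')\le4\phi(t)+4\phi(t').
\end{equation}
The first statement is elementary. For the others, note that $\tanh t\le1-e^{-2t}=\phi'(2t)\le2\phi'(t)$ for $t\ge0$. Integrating gives the second statement and $\log\cosh\le2\phi$. The third then follows from $\phi(t+t')\le\frac12\phi(2t)+\frac12\phi(2t')$.

Take $V=[0,1]^m$, $J=2\ell$, $b_j=2^{\ell-j}$ and $h^0\equiv\frac12$. For $j\ge1$, let $M_j=v+b_j\xi^j$, where $\xi^j$ has independent Laplace coordinates. Let $h^j_i$ be the prediction of $\Acal_{b_j}$ at $x_i$ when it is trained on the other $n$ points, labeled by the clipped coordinates of $M_j$. Let $Q_j(\cdot\mid M_{j-1})$ be the law of $h^{j-1}+b_j\xi^j$. Define
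\[
w_j(v):=b_j\,\E\sum_i\phi\left(\frac{v_i-h^j_i}{b_j}\right).
\]
Since $b_{j-1}=2b_j$, the inequalities \eqref{eq:phi} give
\[
b_j\E\kappa_j\le2w_{j-1},
\qquad
b_j\,\E\sum_i\log\cosh\frac{h^j_i-h^{j-1}_i}{b_j}\le4w_j+8w_{j-1},
\]
as well as $\E\|v-h^J\|_1\le w_J+mb_J$ and $w_0\le m/(8b_0)$. Therefore
\[
\Psi(v):=20\sum_{j=1}^Jw_j(v)+3m\,2^{-\ell}
\]
satisfies \eqref{eq:chain}. This penalty is continuous in $v$. So the supremum defining $\Phi_x$ may be taken over rational vectors, and the resulting learner is measurable.

By \eqref{eq:exc}, $\E\,w_j(f(\mathbf X))=m\cdot\exc_{b_j}(\Acal_{b_j};\mu,f)$, so the first claim follows from \eqref{eq:batch}. For the second, $\Lap_n\le\Ag_n$ holds by definition. For the upper bound, take $\ell=\lceil\log_2(1/\Lap_n)\rceil$ and learners $\Acal_b$ arbitrarily close to minimax. If $\Lap_n=0$, let $\ell\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:real} and Corollary~\ref{cor:rates}}

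We first specialize Lemma~\ref{lem:chain} to partially revealed labels. Let $V=\{0,1\}^m$ and $2^J\le m$. For $0\le j\le J$, let $M_j=(B_j,v|_{B_j})$, where the $B_j\subset[m]$ are independent uniform subsets of sizes $N_j$.

\begin{lemma}\label{lem:erase}
Let $h^j\in[0,1]^m$ and $\lambda^j\in[1,\infty)^m$ be functions of $M_j$, and put $u^j_i:=|v_i-h^j_i|$. Let $1\le\theta_1\le\dots\le\theta_J$. Then $\E\Phi(\sigma)\le0$ for the penalty
\[
\Psi(v)=\E\left[\|u^J\|_1+\sum_{j=1}^J\sqrt{\frac{2^j}m}\sum_{i=1}^m\left(\frac4{\theta_j}\left(\lambda^{j-1}_iu^{j-1}_i+2e^{-\lambda^{j-1}_i}\right)+\frac{\theta_j}2\left(u^j_i+u^{j-1}_i\right)\right)\right].
\]
\end{lemma}

\begin{proof}
Under $Q_j$, draw $B_j$ uniformly and label its elements independently. The label of $i$ is a Bernoulli$(h^{j-1}_i)$ variable, flipped with probability $\gamma_i:=\exp(-\lambda^{j-1}_i)$. It equals $v_i$ with probability $(1-u^{j-1}_i)(1-\gamma_i)+u^{j-1}_i\gamma_i$. By convexity, the negative logarithm of this probability is at most $\lambda^{j-1}_iu^{j-1}_i+2\gamma_i$. Hence
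\[
\kappa_j\le\frac{2^j}m\sum_i\left(\lambda^{j-1}_iu^{j-1}_i+2\gamma_i\right).
\]
Apply Lemma~\ref{lem:chain} with $b_j=\theta_j^{-1}\sqrt{m/2^j}$, using $\log\cosh t\le t^2/2$ and $(h^j_i-h^{j-1}_i)^2\le u^j_i+u^{j-1}_i$.
\end{proof}

\paragraph{Upper bound.}
Add the same arbitrarily small positive number to every $r_j$. Then there is a learner with $N_j$ labels whose error is at most $r_j$ throughout $\Fcal$. Set $h^j_i=v_i$ for $i\in B_j$. For $i\notin B_j$, let $h^j_i$ be that learner's prediction at $x_i$, given the other $n$ points and the labels on $B_j$. When $v=f(\mathbf X)$, we have $\E u^j_i\le r_j$.

Choose $\lambda^{j-1}_i=\theta_j^2=\log(e/r_{j-1})$. Since $r_j\le r_{j-1}$, the expectation of the $j$-th term of $\Psi/m$ is at most
\[
\sqrt{2^j/m}\,(4+8/e+1)\,\theta_jr_{j-1}\le12\,r_{j-1}\sqrt{2^{j-1}\log(e/r_{j-1})/m}.
\]
Together with \eqref{eq:batch}, this proves \eqref{eq:real}.

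Now take the largest admissible $J$ and put $t_j:=\sqrt{2^j/m}$. Then $r_J\le\sqrt2\alpha_n$ and $r_j\le\min\{1,\alpha_n/t_j\}$. The map $r\mapsto r\sqrt{\log(e/r)}$ is increasing on $[0,1]$. So the terms of \eqref{eq:real} with $t_j\le\alpha_n$ sum to $O(\alpha_n)$. There are $O(\log(e/\alpha_n))$ other terms, and each is $O(\alpha_n\sqrt{\log(e/\alpha_n)})$. This gives $\Ag_n\le C\alpha_n\log^{3/2}(e/\alpha_n)$.

For Corollary~\ref{cor:rates}, replace $r_j$ by $\min\{1,(a/2^j)^{1/p}\}$, and take the first $J$ with $r_J\le\eps/2$. Then $2^J\le2a(2/\eps)^p\le n$. The sum in \eqref{eq:real} is at most
\[
C\sqrt{\frac an}\left(1+\sum_{j<J:\,2^j>a}r_j^{1-p/2}\sqrt{\log(e/r_j)}\right).
\]
The $r_j$ in this sum decrease geometrically and exceed $\eps/2$. In the three cases, the bracket is therefore $O_p(1)$, $O(\log^{3/2}(1/\eps))$ and $O_p(\eps^{1-p/2}\sqrt{\log(1/\eps)})$, as required.

\paragraph{Lower bound.}
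Fix $N\le n$ and put $\eta^2:=(N+1)/(2m)$. Let $\Acal$ have agnostic excess risk at most $\eps$ throughout $\Fcal$. If the labels of $f$ are flipped independently with probability $(1-\eta)/2$, then any $h$ has excess risk $\eta\|h-f\|_{L_1(\mu)}$. Under this noise, $\Acal$ therefore has expected $L_1$ error at most $\eps/\eta$. We will construct a learner with $N$ clean labels whose error is at most four times as large.

Fix a query $x_0$ and points $x_1,\dots,x_n$. For $v=(v_0,\dots,v_n)\in\{0,1\}^m$, let $\mathrm{err}(v)$ be the expected distance between $v_0$ and the prediction of $\Acal$ from the noisy version of $v_1,\dots,v_n$. We claim that there is a rule $q$, which sees only a uniform $N$-subset $B\subset[n]$ and $v|_B$, such that
\begin{equation}\label{eq:rule}
\E_B|q-v_0|\le4\,\mathrm{err}(v)\qquad\text{for all }v.
\end{equation}
The rules form a finite-dimensional cube, and the left side is affine in $q$. By the minimax theorem, it suffices to prove \eqref{eq:rule} on average over an arbitrary prior on $v$.

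We use the known comparison between flips and erasures \citep[cf.][]{ab20}: replacing a noisy label by the clean label, revealed with probability $\eta^2$, cannot increase the minimum mean squared error (MMSE) for $v_0$. To verify it, condition on all other observations and put $U=2v_i-1$. Write $\nu=\E U$ and $\E[v_0\mid U]=a_0+a_1U$. The noisy label reduces the MMSE by
\[
\frac{a_1^2\eta^2(1-\nu^2)^2}{1-\eta^2\nu^2},
\]
whereas the randomly revealed label reduces it by $a_1^2\eta^2(1-\nu^2)$, which is no smaller.

After making this replacement in all $n$ coordinates, the MMSE is at most $\E\,\mathrm{err}(v)$. By Markov's inequality, at most $N$ labels are revealed with probability at least $\frac12$. The MMSE from a uniform subset is nonincreasing in its size, so with $N$ labels it is at most $2\E\,\mathrm{err}(v)$. For a binary target, the expected absolute error of the posterior mean is twice the MMSE. This proves \eqref{eq:rule}.

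Choose the rule of least Euclidean norm satisfying \eqref{eq:rule}; it depends measurably on the points. A realizable learner can apply it after permuting its sample at random. Averaging over the points gives $\Rl_{N,n}\le4\eps/\eta$. Hence $\alpha_n\le4\sqrt2\,\Ag_n\le6\Ag_n$. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}

In all three examples the marginal contains disjoint blocks, where block $i$ has $G_i\ge16$ points of mass $q_i$ each. Any remaining mass is placed on one extra point. The class consists of all functions that equal $1$ at exactly one point of each block and vanish elsewhere. Predicting $0$ except where a $1$ has been seen gives
\begin{equation}\label{eq:blockreal}
\Rl_{N,N}\le\sum_iq_ie^{-Nq_i}.
\end{equation}

For a lower bound, choose the special points uniformly and independently. Flip the labels in block $i$ with probability $(1-\eta_i)/2$, where $\eta_i^2=\min\{\frac14,\frac{\log G_i}{12nq_i}\}$. Compare the sample with one in which $f$ vanishes on block $i$. This bounds the information about its special point by $3nq_i\eta_i^2\le\frac14\log G_i$. By Fano's inequality, every decoder errs with probability at least $\frac12$. A prediction vector at $\ell_1$ distance less than $1$ from the target on the block identifies the special point. Thus the block contributes excess risk at least $\eta_iq_i/2$, and
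\begin{equation}\label{eq:blockag}
\Ag_n\ge c\sum_i\min\left\{q_i,\sqrt{q_i\log(G_i)/n}\right\}.
\end{equation}

(i) For $j=1,\dots,\ell$, take $2^j$ blocks with $G=16$ and $q=4^{-j-2}$, and let $n=4^{\ell+2}$. Then \eqref{eq:blockag} gives $\Ag_n\ge c\ell/\sqrt n$. Under Laplace noise of scale $b$, take a majority vote of $\one[Y>\frac12]$ at each point. Put $\bar b=\max\{1,b\}$. The vote at a point of mass $q$ fails with probability at most $\exp(-cnq/\bar b^2)$, and a failure costs at most $q/\bar b$. The excess risk is at most
\[
\bar b^{-1}\sum_j2^{-j}\exp\left(-cn4^{-j}/\bar b^2\right)\le C/\sqrt n.
\]

(ii) For $j=1,\dots,\ell$, take $4^j$ blocks with $G=2^{j+4}$ and $q=16^{-j-1}$, and let $n=32^{\ell+1}$. The right side of \eqref{eq:blockreal} is at most $C/\sqrt{N+1}$. The right side of \eqref{eq:blockag} is at least $c\sum_{j\le\ell}\sqrt{j/n}$.

(iii) Take $k=\lceil G^{p-1}\rceil$ blocks of size $G$ with $q=1/(kG)$, and let $n=\lfloor kG\log G\rfloor$. Then \eqref{eq:blockreal} gives $G^{-1}e^{-N/(kG)}=O_p((N+1)^{-1/p})$, while \eqref{eq:blockag} gives $\Ag_n\ge c/G$. \qed

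\subsection{Proof of Theorem~\ref{thm:nn}}

For nonnegative weights $W=W(x)$ on ordered pairs in $[m]$, put
\[
\cut_W(v):=\sum_{i\ne l}W_{il}|v_i-v_l|,
\qquad
\Phi_W(g):=\max_{v\in\{0,1\}^m}\{\langle g,v\rangle-\cut_W(v)\}\ge0.
\]
One minimum cut computation evaluates $\Phi_W(g)$.

\begin{algorithm}[ht]
\caption{Prediction by minimum cuts}\label{alg:cut}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Sample $(X_i,Y_i)_{i=1}^n$, a query point, and a weight map $W$.
\STATE Draw $t\in[m]$ and $\sigma\in\{\pm1\}^m$ uniformly. Insert the query at position $t$ to obtain $x\in\Omega^m$, and compute $W(x)$.
\STATE For $z\in[0,1]$ and $i<t$, let $g^z_i=2\cdot\one[Y_i>z]-1$.
\STATE Output $\frac12\int_0^1\left[\Phi_W(g^z_{<t},1,\sigma_{>t})-\Phi_W(g^z_{<t},-1,\sigma_{>t})\right]dz$. The integrand is constant on each of at most $m$ intervals.
\end{algorithmic}
\end{algorithm}

For each $z$, apply Lemma~\ref{lem:cover} to the labels $\one[Y_i>z]$ and the comparator $\one[f(X_i)>z]$. The signs $g^z_i$ are valid choices in that lemma. For binary labels the loss is affine in the prediction, so sampling $\sigma$ does not change its expectation. Now integrate over $z$, using convexity and $|a-a'|=\int_0^1|\one[a>z]-\one[a'>z]|\,dz$. This shows that Algorithm~\ref{alg:cut} satisfies
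\begin{equation}\label{eq:cut}
\E L_\Dcal(\Acal(S))-L_\Dcal(f)\le\frac1m\,\E\left[\cut_W(f(\mathbf X))+\Phi_W(\sigma)\right].
\end{equation}
If a penalty from Lemma~\ref{lem:erase} satisfies $\Psi(v)\le A+\cut_W(v)$ for all $v$, then $\Phi_W\le\Phi+A$, and hence $\E_\sigma\Phi_W(\sigma)\le A$.

Let $J$ be maximal with $2^J\le m$. Let $r_{il}\in[n]$ be the rank of $x_l$ among the other points by distance from $x_i$, with ties broken by index. In Lemma~\ref{lem:erase}, take $h^0\equiv\frac12$ and $\lambda^j_i=\theta_j^2=\theta^2:=\log(em)$. For $j\ge1$, let $h^j_i=v_i$ if $i\in B_j$, and otherwise let $h^j_i$ be the label of the nearest point of $B_j$. Then
\[
\Psi(v)\le C\theta\left(\sqrt m+\sum_{j=1}^J\sqrt{2^j/m}\ \E\|u^j\|_1\right).
\]
Point $i$ copies the label of $l\ne i$ only if $l\in B_j$ and $r_{il}$ specified points, including $i$, are not in $B_j$. This has probability at most
\[
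\frac{N_j}m\left(1-\frac{N_j-1}{m-1}\right)^{r_{il}}\le e^2\,\frac{2^j}m\,e^{-r_{il}2^j/m}.
\]
Moreover, $\sum_j(2^j/m)^{3/2}e^{-r2^j/m}\le Cr^{-3/2}$. So there is a universal $C_0$ such that
\[
\Psi(v)\le C_0\theta\sqrt m+\cut_W(v),\qquad W_{il}:=C_0\theta\,r_{il}^{-3/2}.
\]
For these weights, $\E\,\cut_W(f(\mathbf X))=mC_0\theta\sum_rr^{-3/2}\omega_r(f)$. The theorem follows from \eqref{eq:cut}. \qed

\subsection{Proof of Theorem~\ref{thm:sob}}

\paragraph{A degree estimate.}
For $1\le N\le n$, define the positive kernel
\[
K_N(x,x'):=\min\left\{m,\ \frac{k_N}{HN^2}\,\rho(x,x')^{-s}\right\}.
\]
Let $D:=\sum_{l=1}^NK_N(X,X_l)$ for independent draws from $\mu$. We claim that for $(\mu,f)\in\Fcal$,
\begin{equation}\label{eq:degree}
\E\left[K_N(X,X')|f(X)-f(X')|\right]\le\frac{k_N}{N^2},
\qquad
\E e^{-D}\le\frac{2k_N}N.
\end{equation}
The first bound is immediate, and so is the second if $k_N=N$. Otherwise $k:=k_N\ge2$ and $\Ecal_s(k)\ge HN^2$.

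Take any $N+1$ points, and sort them by increasing degree in the kernel before truncation at $m$. For $i\ge k$, the first $i$ degrees sum to at least
\[
\frac{k}{HN^2}\,\Ecal_s(i)\ge\frac{i(i-1)}{k-1}.
\]
So the $i$-th degree is at least $(i-1)/(k-1)\ge i/k$. This remains true after truncation, because $i/k\le m$. The sum of $e^{-\text{degree}}$ over the points is thus at most $k+\sum_{i>k}e^{-i/k}\le2k$. Exchangeability now gives \eqref{eq:degree}.

\paragraph{Upper bounds.}
Given $N$ clean labels, predict at $X$ by their average with weights $K_N(X,X_l)/D$. The error is at most
\[
\one[D\le1]+\sum_lK_N(X,X_l)|f(X)-f(X_l)|.
\]
By \eqref{eq:degree} its mean is at most $(2e+1)k_N/N$, which gives $\Rl_{n,n}\le7k_n/n$.

For the agnostic bound, use Lemma~\ref{lem:erase} with maximal $J$, $\theta_j=1$, $h^0\equiv\frac12$ and $\lambda^0\equiv1$. For $j\ge1$ and $i\in B_j$, set $h^j_i=v_i$ and $\lambda^j_i=m$. For $i\notin B_j$, set
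\[
D^j_i:=\sum_{l\in B_j}K_{N_j}(x_i,x_l),
\qquad
h^j_i:=\frac1{D^j_i}\sum_{l\in B_j}K_{N_j}(x_i,x_l)\,v_l,
\qquad
\lambda^j_i:=1+D^j_i.
\]
Letting $\lambda^j_i$ grow with the degree is what avoids a logarithmic factor. Treating $D^j_i\le1$ and $D^j_i>1$ separately gives
\[
\lambda^j_iu^j_i+e^{-\lambda^j_i}\le7e^{-D^j_i}+2\sum_{l\in B_j}K_{N_j}(x_i,x_l)|v_i-v_l|.
\]
Since $u^j_i\le\lambda^j_iu^j_i$ and $\Pr(l\in B_j)\le2^j/m$, we obtain $\Psi(v)\le A+\cut_W(v)$, where
\[
A:=C_1\left(\sqrt m+\sum_{j=1}^J\sqrt{\frac{2^j}m}\ \E_{B_j}\sum_{i\notin B_j}e^{-D^j_i}\right),
\qquad
W_{il}:=C_1\sum_{j=1}^J\left(\frac{2^j}m\right)^{3/2}K_{N_j}(x_i,x_l),
\]
and $C_1$ is universal. By \eqref{eq:cut} and \eqref{eq:degree}, Algorithm~\ref{alg:cut} with these weights has excess risk at most
\[
\frac C{\sqrt m}+C\sum_{j=1}^J\frac{k_{N_j}}{\sqrt{N_jm}}.
\]
The first term is absorbed by the sum, because $k_1=1$.

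\paragraph{Lower bounds.}
Fix $1\le N\le n$. By the definition of $k_N$, there are $\max\{1,k_N-1\}$ distinct points with energy less than $HN^2$. Take two points of $\Omega$ more than $\frac23$ apart. One of them, say $x_*$, is at distance at least $\frac13$ from at least half of the configuration. This leaves $k'$ points, with $k_N/4\le k'\le N$.

Give each of these points mass $1/(2N)$, and put the remaining mass on $x_*$. Every binary $f$ supported on the $k'$ points satisfies
\[
\Sob^s_f(\mu)\le\frac{HN^2}{4N^2}+\frac{3^s}2\le H.
\]
Choose its values uniformly at random. The marginal is fixed, so unlabeled points carry no information. This binary subclass therefore has
\[
\Rl_{N,n}\ge\frac12\cdot\frac{k'}{2N}\left(1-\frac1{2N}\right)^N\ge\frac{k_N}{32N}.
\]
Taking $N=n$ gives the realizable lower bound. Applying Theorem~\ref{thm:real} to the subclass gives the agnostic one.

Finally, the two agnostic bounds show that $\Ag_n\to0$ exactly when $k_N/N\to0$. Since $\Ecal_s(k)/(k(k-1))$ is monotone, this is equivalent to $\Ecal_s(k)/k^2\to\infty$. \qed

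\subsection{Proof of Proposition~\ref{prop:hp}}

We use the forward and reverse martingale argument of \citet{acsz23} and \citet{dky25}. Each of our upper bounds comes from a forecaster whose average regret against $f$ on any $m$ examples is at most a function $R(x)\ge0$ of the points, with $\E R(\mathbf X)\le2\eps$. The factor $2$ allows for nearly minimax base learners.

Let $Z_1,\dots,Z_{n+T}$ be independent examples, where $T=\lceil\eps^{-2}\rceil$. For $n\le t<n+T$, let $f_t$ be our learner's prediction averaged over its randomness and over all ordered $n$-subsamples of $Z_1,\dots,Z_t$. Let $\Delta_t\in[-1,1]$ be the corresponding average of the losses on $Z_{t+1}$, minus the loss of $f$ there. By convexity,
\[
L_\Dcal(f_t)-L_\Dcal(f)\le\E[\Delta_t\mid Z_1,\dots,Z_t].
\]

Let $\mathcal G_t$ be generated by the multiset $\{Z_1,\dots,Z_t\}$ and the later examples. These $\sigma$-algebras decrease, and $\Delta_t$ is $\mathcal G_t$-measurable. Given $\mathcal G_{t+1}$, the subsample with the inserted query is a uniform ordered $m$-tuple, and the query position is independent and uniform. Hence $\E[\Delta_t\mid\mathcal G_{t+1}]\le R_t$, where $R_t\ge0$ is the average of $R$ over these tuples.

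Centering $\Delta_t$ with respect to either filtration gives orthogonal variables of variance at most $1$. Thus $\bar f:=\frac1T\sum_tf_t$ satisfies
\[
\E\left(L_\Dcal(\bar f)-L_\Dcal(f)\right)_+\le2\eps+2/\sqrt T\le4\eps.
\]
By Markov's inequality, its excess risk is at most $8\eps$ with probability at least $\frac12$. Repeat the construction $\lceil\log_2(2/\delta)\rceil$ times, and select the output with least empirical risk on $O(\eps^{-2}\log(2/\delta))$ fresh examples. Hoeffding's inequality completes the proof. \qed

\end{document}
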